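\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{as}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}
\title{Reach-avoid semi-Markov decision processes without a clock: an additive approximation scheme for finite models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We study the largest probability of reaching a target by a deadline, while avoiding time-varying obstacles, when the controller of a semi-Markov decision process sees the states but not the elapsed time. The model is finite, the obstacle sets are listed for finitely many decision epochs, and the sojourn times have arbitrary finitely supported laws given in binary. The natural state of this problem is the law of the elapsed time, which can take exponentially many values. We construct a randomized automaton of polynomial size that tracks this law, up to a known translation, to any fixed accuracy in Kolmogorov distance. Value iteration on the enlarged model then gives a deterministic policy within an additive $\epsilon$ of the best clock-free policy. It takes time $n^{O(\epsilon^{-12})}$ on inputs of length $n$, and the deadline is not relaxed. Under the exponential time hypothesis, the exponent of $n$ must grow as a power of $1/\epsilon$. For policies that see only the current state and the number of jumps, the same task is NP-hard for every $\epsilon<1/4$.

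\section{Introduction}

In a reach-avoid problem a random system has to be steered into a target set before a deadline without meeting an obstacle, see \cite{SL}. Li and Guo \cite{LG} posed this problem for semi-Markov decision processes (semi-MDPs) whose obstacle set changes at each decision epoch. They look for an optimal policy that uses the state and the number of jumps, but not the elapsed time. Policies that ignore the clock are the only ones available when the accumulating quantity, be it time, fuel or wear, cannot be measured on the way.

However, the value iteration in \cite{LG} maximizes separately for each remaining time. It therefore computes the optimum of a controller who has a clock, and this can be strictly larger, see Example \ref{ex-gap}. Without a clock the problem is partially observed. Its sufficient statistic is the convolution of all the sojourn laws met so far.

Three lines of earlier work bear on this problem. The first allows a clock. The value is then monotone in the remaining time, and rounding gives fully polynomial schemes \cite{HKLOS}; see also \cite{FRSZ} for exponential sojourn times.

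The second treats clock-free, or time-abstract, policies in continuous-time Markov decision processes. An efficient algorithm is known when all exit rates are equal \cite{BHKH}. For unequal rates, optimal policies exist \cite{BFKKK,RS}, and the algorithm of \cite{BFKKK} is exponential in the number of different rates.

The third treats deterministic transitions, where a clock-free policy is a route fixed in advance. The problem of the route most likely to arrive on time goes back to \cite{Frank}. It has been studied for normal laws \cite{NKBM}. For general laws, the schemes of \cite{LD,LY} lose $\epsilon$ in probability and also replace the deadline $T$ by $(1+\epsilon)T$. The same relaxation is used for the knapsack problem with overflow probability at most $\alpha$ in \cite{BGK}. It was removed for special classes of laws in \cite{De}, and for general laws in \cite{DKW} at the price of an overflow probability $4\sqrt\alpha+\epsilon$.

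Relaxing the deadline changes the problem. The duration of a long flight typically fluctuates by much less than $\epsilon T$, so a policy that almost surely meets $(1+\epsilon)T$ may almost surely miss $T$. In this paper we keep the deadline exact and allow random transitions. We work with finite models, finitely supported sojourn laws and an explicit finite list of obstacle sets (Assumption \ref{as}), and $n$ is the length of the input. Our contributions are the following.
\begin{enumerate}
\item We construct a randomized automaton with $n^{O(\epsilon^{-12})}$ configurations that reads sojourn laws one at a time and emits shifts. With probability at least $1-\epsilon$, its final configuration and the total shift determine the convolution within Kolmogorov distance $\epsilon$. This holds even if each law is chosen after looking at the automaton. The problem thus becomes almost equivalent to a fully observed one, see Theorem \ref{thm-eq}.

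\item We compute, in time $n^{O(\epsilon^{-12})}$, a deterministic clock-free policy whose reach-avoid probability is within $\epsilon$ of the clock-free optimum, see Theorem \ref{thm-main}. To our knowledge, no polynomial-time scheme with the exact deadline was known for general laws, even for routes. For the knapsack problem the overflow bound becomes $\alpha+\epsilon$, see Example \ref{ex-knap}.

\item We show that the form of this result cannot be improved. Under the exponential time hypothesis no algorithm runs in time $f(\epsilon)n^{o(\epsilon^{-1/4})}$, see Theorem \ref{thm-eth}. Within the Markov policies used in \cite{LG}, finding an $\epsilon$-optimal one is NP-hard for every $\epsilon<1/4$, see Theorem \ref{thm-markov}.
\end{enumerate}
The exponent $12$ has not been optimized, and the algorithm is not meant for numerical use.

Section \ref{s2} describes the problem. Section \ref{s3} builds the automaton and the enlarged model. Section \ref{s4} gives the algorithm and the two lower bounds, and Section \ref{s5} gives three examples.

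\section{Description of the clock-free reach-avoid problem}\label{s2}

We consider the model
\begin{equation}\label{model}
\{E,\ (B_k:0\le k\le N),\ C,\ (A(x):x\in E),\ Q\},
\end{equation}
with an initial state $x_0$ and a deadline $T$. Its elements are the following.

(1) $E$ is a finite state space and $C\subset E$ is the target.

(2) $B_k\subset E\setminus C$ is the obstacle set at the $k$th decision epoch.

(3) $A(x)$ is the finite nonempty set of actions at $x$.

(4) $Q(y,t|x,a)=p(y|x,a)F_e(t)$ is the semi-Markov kernel. Here $p(y|x,a)$ is the probability of the \emph{transition} $e=(x,a,y)$, and $F_e$ is the law of the sojourn time given this transition. A law and its distribution function are denoted by the same letter.

The following assumption is in force unless we say otherwise.

\begin{as}\label{as}
Each $F_e$ has finite support in the nonnegative integers, $T$ is an integer, and all probabilities are rational. Numbers are written in binary. The atoms of the $F_e$ and the sets $B_0,\dots,B_N$ are listed explicitly.
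\end{as}

Let $n\ge2$ be the length of the input. Then $N$, the number of transitions and the total number of atoms are at most $n$. The sojourn times and $T$ may be exponentially large. Other laws are covered by Corollary \ref{cor}.

Let $Z_k$ be the state at the $k$th epoch and $\sigma_k$ the time of that epoch. The process is stopped at $\zeta:=\inf\{k:Z_k\in B_k\cup C\}\wedge N$. The reach-avoid probability of a policy $\pi$ is
\[
G(\pi):=P^\pi(Z_\zeta\in C,\ \sigma_\zeta\le T).
\]

\begin{defn}
(i) A general policy may use past states, actions and sojourn times, and private random variables.

(ii) A policy is \emph{clock-free} if it does not use the sojourn times.

(iii) A policy is \emph{Markov} if it draws the action at epoch $k$ afresh from a law $\psi_k(\cdot|Z_k)$.
\end{defn}

The suprema of $G$ over these classes are denoted by $G^*\ge G^*_{cf}\ge G^*_{m}$. A policy is \emph{$\epsilon$-optimal} in its class if its value is at least the supremum minus $\epsilon$.

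Under a clock-free policy the sojourn times can be generated after the transitions $e_1,\dots,e_\zeta$. Hence
\begin{equation}\label{conv}
G(\pi)=\EE^\pi\big[\one_C(Z_\zeta)\,(F_{e_1}*\cdots*F_{e_\zeta})(T)\big].
\end{equation}

\begin{exm}\label{ex-gap}
A plane flies in one time unit to waypoint $1$, $2$ or $3$, with probabilities $\frac14,\frac14,\frac12$. It then flies to a common point $y$ in time $3\pm u$, with a fair sign. At waypoint $1$ we have $u=1$, at waypoint $2$ we have $u=2$, and at waypoint $3$ the number $u$ is uniform on $\{1,2\}$. At $y$ the pilot chooses $a\in\{1,2\}$ and reaches the target in time $3\pm a$, again with a fair sign. There are no obstacles and $T=7$.

For fixed positive $u$ and $a$, checking the four pairs of signs gives
\begin{equation}\label{gadget}
P(\pm u\pm a\le0)=\tfrac12+\tfrac14\one_{\{a=u\}}.
\end{equation}
A Markov policy knows nothing about $u$ at $y$, so $G^*_m=5/8$. A clock-free policy knows $u$ half of the time, so $G^*_{cf}=11/16$. With a clock, an early plane arrives surely and a late one with probability $1/2$, so $G^*=3/4$.

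The values are the same for the deadline $7.5$, so the convention for ties plays no role. In particular, the reduction to Markov policies stated in \cite[Proposition 2.2]{LG} needs the elapsed time to be part of the state. We use no result of \cite{LG} below.
\end{exm}

\begin{rem}
With a relaxed deadline, one rounds sojourn times to a grid fixed by $\epsilon$ and $T$, as in \cite{LY}. With an exact deadline, rounding is harmless only below the scale on which the total time fluctuates. That scale depends on the path, and random transitions make it impossible to guess in advance. The automaton below adjusts the scale as the path unfolds.
\end{rem}

\section{Construction of an almost equivalent model}\label{s3}

Let $d_K(F,F'):=\sup_t|F(t)-F'(t)|$, and let $d_W(F,F')$ be the least value of $\EE|X-X'|$ over all couplings of $F$ and $F'$. We also apply these distances to random variables, meaning their laws. Neither distance increases under convolution with a common law. All constants in $O(\cdot)$ are absolute, and $\nu f$ means $\int f\,d\nu$.

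We first collect three classical estimates.

\begin{lem}\label{lem-classic}
\begin{itemize}
\item[(a)] Let $\xi_i$ be finitely many independent variables with median $0$. Let $\theta>0$ and $s^2:=\sum_i\EE\min(\xi_i^2,\theta^2)>0$. Then $P(|\sum_i\xi_i-z|\le h)=O((h+\theta)/s)$ for all $z\in\mathbb R$ and $h\ge0$.
\item[(b)] A finite sum of independent variables with values in $[-\theta,\theta]$ is within $2\theta$, in $d_W$, of the normal law with the same mean and variance.
\item[(c)] Let $(\beta_i)$ and $(\beta'_j)$ be finite families of independent variables. Let $\lambda$ and $\lambda'$ be the sums of their laws, restricted to $\mathbb R\setminus\{0\}$. Then
\[
d_K\Big(\sum_i\beta_i,\sum_j\beta'_j\Big)\le\sum_iP(\beta_i\ne0)^2+\sum_jP(\beta'_j\ne0)^2+\sup_I|\lambda(I)-\lambda'(I)|,
\]
where $I$ runs over the half-lines that do not contain $0$.
\end{itemize}
\end{lem}

\begin{proof}
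(a) Let $\xi'_i$ be independent copies of the $\xi_i$. Esseen's inequality \cite{Esseen} bounds the probability that $\sum_i\xi_i$ lies in a given interval of length $\theta$ by
\[
O\Big(\theta\Big(\sum_i\EE\min\big((\xi_i-\xi'_i)^2,\theta^2\big)\Big)^{-1/2}\Big).
\]
Since the median is $0$, we have $P(|\xi_i-\xi_i'|\ge t)\ge\frac12P(|\xi_i|\ge t)$. So the bound is $O(\theta/s)$. Now cover $[z-h,z+h]$ by such intervals.

(b) For independent centered $X_i$ with total variance $V>0$, the distance is at most $V^{-1}\sum_i\EE|X_i|^3$, see \cite{Goldstein}. Here $|X_i|\le2\theta$. The case $V=0$ is trivial.

(c) Bernoulli and Poisson variables of mean $q$ can be coupled so that they differ with probability at most $q^2$. Hence the first two terms pay for replacing the sums by the compound Poisson laws $\mathrm{CP}(\lambda)$ and $\mathrm{CP}(\lambda')$. Put $\Delta:=\lambda'-\lambda-(\lambda'-\lambda)(\mathbb R)\delta_0$. Differentiating the convolution exponential gives
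\[
\mathrm{CP}(\lambda')-\mathrm{CP}(\lambda)=\int_0^1\Delta*\mathrm{CP}\big((1-t)\lambda+t\lambda'\big)\,dt.
\]
Finally, $\Delta((-\infty,z])$ equals $(\lambda'-\lambda)((-\infty,z])$ for $z<0$ and $(\lambda-\lambda')((z,\infty))$ for $z\ge0$.
\end{proof}

These estimates suggest describing a convolution by a few summands kept exactly, a normal part, and rare large jumps. Such decompositions go back to Kolmogorov and Le Cam \cite{LeCam}. Compound Poisson summaries were used for optimization in \cite{LY}, and a few exact terms plus a normal part in \cite{DDDMS,De}.

We store the large jumps in a version of the q-digest \cite{SBAS}. As in \cite{GSW}, we use that a rooted subtree costs only a constant number of bits per node. The tree is fed with logarithmically many samples, which is enough against an adaptive adversary, as in \cite{BY}.

\medskip\noindent{\bf The automaton.}
Fix an integer $r\ge4$, and put
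\[
D:=\lceil\log_2n\rceil,\qquad L:=r^6\lceil\log_2(8r^6n^2)\rceil,\qquad\text{so that } D/L\le r^{-6}.
\]
For each transition $e$ choose a median $m_e$ in the support of $F_e$. Let $\mu_e$ be $F_e$ shifted by $-m_e$. Let $U$ be the union of the supports of the $\mu_e$, and let $\Theta:=\{|u|:u\in U\}$. Then $0\in U$ and $|U|\le n$.

Form an infinite rooted tree whose nodes are labelled by subsets of $U$. The root has label $U$. A node whose label has at least two points has two children, labelled by the lower and the upper half of that label. A node labelled by a single point has one child, with the same label. The \emph{representative} of a node is the least point of its label.

A half-line \emph{splits} a node if the label meets both the half-line and its complement. Labels on one level have disjoint convex hulls, and only the first $D$ levels contain labels with more than one point. Hence
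\begin{equation}\label{split}
\text{every half-line splits at most $D$ nodes.}
\end{equation}

The automaton stores a threshold $\theta\in\Theta$, a list $\Lambda$ of transitions, a finite set $\TT$ of nodes, and a number $v\ge0$. It also adds numbers to an external counter $b$, which it never reads. Initially $\theta=v=b=0$, and $\Lambda$ and $\TT$ are empty. There are two operations.

\begin{description}
\item[Raise.] Replace $\theta$ by the next element of $\Theta$. Remove from $\TT$ every node whose label lies in $[-\theta,\theta]$. For each removed node, with representative $u$, add $u/L$ to $b$ and $u^2/L$ to $v$. Then round $v$ down to a multiple of $\theta^2/n$.

\item[Retire $e$.] Delete this entry from $\Lambda$. For $\xi$ of law $\mu_e$, add the mean of $\xi\one_{\{|\xi|\le\theta\}}$ to $b$ and its variance to $v$. If $\theta>0$, round $v$ down to a multiple of $\theta^2/n$. Then make $L$ independent draws from $\mu_e$, one at a time. A draw $u$ is \emph{accepted} if $|u|>\theta$. An accepted draw occupies the node nearest the root that has $u$ in its label and is not in $\TT$. This node is added to $\TT$.
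\end{description}

To \emph{read} a transition $e$, the automaton appends $e$ to $\Lambda$ and adds $m_e$ to $b$. It then repeatedly applies the first of the following rules whose condition holds.
\begin{itemize}
\item[(R1)] If $|\TT|>r^4L$, raise.
\item[(R2)] If some entry $e$ of $\Lambda$ has $\mu_e(|u|>\theta)\le r^{-8}$, retire the first such entry.
\item[(R3)] If $|\Lambda|>r^{12}$, raise.
\end{itemize}
When no rule applies, the automaton is \emph{at rest}. An \emph{elementary step} is the appending of a transition, a raise, the start of a retirement, or a single draw. A \emph{configuration} $\kappa$ consists of $(\theta,\Lambda,\TT,v)$ and, during a retirement, the transition concerned and the number of draws left.

\begin{lem}\label{lem-size}
On inputs of at most $N$ transitions, the automaton is well defined, makes at most $K:=n(L+3)$ elementary steps, and has $n^{O(r^{12})}$ reachable configurations. No label in $\TT$ lies in $[-\theta,\theta]$, every removed label does, and no node is occupied twice.
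\end{lem}

\begin{proof}
A new node has a point outside $[-\theta,\theta]$ in its label, and $\theta$ never decreases. This gives the last sentence. If $\theta=\max\Theta$, then $\TT$ is empty and (R2) applies to every entry, so no further raise is requested. There are at most $n$ raises and at most $N$ retirements, which gives the bound $K$.

A retirement starts only when $|\TT|\le r^4L$, so $|\TT|\le(r^4+1)L$ at all times. Also $|\Lambda|\le r^{12}+1$. Both operations keep $\TT$ closed under taking parents. There are at most $4^j$ such sets of $j$ nodes, since a traversal with two bits per node records which children are present. So $\TT$ takes $2^{O(r^4L)}=n^{O(r^{12})}$ values.

Finally, $v\le2n\theta^2$, because there are at most $n$ retirements and at most $nL$ removed nodes. For each $\theta$ it therefore takes at most $2n^2+1$ values.
\end{proof}

For a configuration $\kappa$ at rest, let $H_\kappa$ be the law of the sum of the following independent variables:
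\begin{itemize}
\item one variable of law $\mu_e$ for each entry $e$ of $\Lambda$;
\item for each node of $\TT$, a variable equal to its representative with probability $1/L$, and to $0$ otherwise;
\item a centered normal variable of variance $v$.
\end{itemize}

\medskip\noindent{\bf Accuracy of the automaton.}
We measure the quality of the draws by one number $M$. Let $\FF$ be the set of functions $\pm g/j$ on $U$, where $j$ is an integer with $2\le j\le r^5n$, and $g$ is either the indicator of a half-line or
\[
g(u)=(u/\vartheta)^i\,\one_{\{|u|\le\vartheta\}},\qquad i\in\{1,2\},\quad 0<\vartheta\in\Theta.
\]
Then $|\FF|\le8r^5n^2$, and $|f|\le1/2$ for all $f\in\FF$. Let $M_f$ start at $1$. At a draw $u$ from $\mu_e$ under the threshold $\theta$, multiply $M_f$ by
\begin{equation}\label{factor}
\frac{1+f(u)\one_{\{|u|>\theta\}}}{1+\int_{|u'|>\theta}f(u')\,\mu_e(du')}.
\end{equation}
Put $M:=(r|\FF|)^{-1}\sum_{f\in\FF}M_f$. The factor \eqref{factor} has mean one, so $M$ is a nonnegative martingale starting at $1/r$, however the transitions are chosen from the past. It is not part of the configuration.

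The next proposition is deterministic. It holds for all possible values of the draws.

\begin{pro}\label{pro-acc}
There is an absolute constant $c$ with the following property. If the automaton is at rest after reading $e_1,\dots,e_k$, where $k\le N$, and if $M\le1$, then
\[
\big|(F_{e_1}*\cdots*F_{e_k})(t)-H_\kappa(t-b)\big|\le c/r\qquad\text{for all }t\in\mathbb R.
\]
\end{pro}

\begin{proof}
Let $\xi_1,\dots,\xi_k$ be independent with laws $\mu_{e_i}$. Let $R$ be the set of indices that have been retired, and let $\theta_i\le\theta$ be the threshold at the retirement of $i\in R$. We use four measures:
\begin{itemize}
\item $\nu$ is the sum over $i\in R$ of $\mu_{e_i}$ restricted to $\{|u|>\theta_i\}$;
\item $\hat\nu$ puts mass $1/L$ at each accepted draw;
\item $\nu_{\rm tree}$ puts mass $1/L$ at the representative of each node of $\TT$;
\item $\nu_{\rm rem}$ does the same for each removed node.
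\end{itemize}
For $|x|\le1/2$ we have $x-x^2\le\ln(1+x)\le x$. Hence $\ln M_f\ge L(\hat\nu f-\hat\nu f^2-\nu f)$. Since $M\le1$, we also have $\ln M_f\le\ln(r|\FF|)\le r^{-6}L$. Using both $f$ and $-f$, we obtain
\begin{equation}\label{sample}
|\hat\nu f-\nu f|\le\hat\nu f^2+r^{-6},\qquad f\in\FF.
\end{equation}
With $f=r^{-5}\one_I$ this gives, for every half-line $I$,
\begin{equation}\label{half}
|\hat\nu(I)-\nu(I)|\le r^{-5}\hat\nu(I)+r^{-1}.
\end{equation}

\emph{Step 1: the large jumps.}
An accepted draw outside $[-\theta,\theta]$ occupies a node that is still in $\TT$. Since the automaton is at rest, $\hat\nu(|u|>\theta)\le r^4$. By \eqref{half}, $\nu(|u|>\theta)\le2r^4$.

Let $I$ be a half-line not containing $0$. Then $I':=I\setminus[-\theta,\theta]$ is a half-line, and $|\hat\nu(I')-\nu(I')|\le2/r$. Consider a node of $\TT$ that is split by none of $I$, $(\theta,\infty)$ and $(-\infty,-\theta)$. Its label is disjoint from $[-\theta,\theta]$, and its representative is in $I$ exactly when its draw is in $I'$. By \eqref{split}, $|\nu_{\rm tree}(I)-\hat\nu(I')|\le3D/L$.

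Put $\beta_i:=\xi_i\one_{\{|\xi_i|>\theta\}}$ and $q_i:=P(\beta_i\ne0)$ for $i\in R$. Then $q_i\le r^{-8}$ and $\sum_Rq_i\le2r^4$. By Lemma \ref{lem-classic}(c), the Kolmogorov distance between $\sum_R\beta_i$ and the part of $H_\kappa$ coming from $\TT$ is at most
\[
2r^{-4}+r^4/L+2/r+3D/L=O(1/r).
\]
Put $b':=b-\sum_{i\le k}m_{e_i}$ and
\[
S:=\sum_{i\le k}\xi_i,\qquad S':=\sum_{i\notin R}\xi_i+\sum_{i\in R}\beta_i+\mathcal N(b',v),
\]
where the normal term is independent of the others. It remains to prove $d_K(S,S')=O(1/r)$. If $\theta=0$, then $b'=v=0$ and $S=S'$. So assume $\theta>0$.

\emph{Step 2: the threshold is small compared with the fluctuations.}
Put $s^2:=\sum_{i\le k}\EE\min(\xi_i^2,\theta^2)$. We claim that
\begin{equation}\label{scale}
r^4\theta^2/2\le s^2\le n\theta^2.
\end{equation}
The upper bound is clear. For the lower bound consider the last raise, from $\theta^-$ to $\theta$. On $U$, the conditions $|u|>\theta^-$ and $|u|\ge\theta$ are the same.

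If the raise was made by (R3), then (R2) did not apply. So more than $r^{12}$ of the $\xi_i$ satisfy $P(|\xi_i|\ge\theta)>r^{-8}$, and $s^2\ge r^4\theta^2$.

If it was made by (R1), then $\TT$ had more than $r^4L$ nodes. By \eqref{split}, all but $2D$ of their labels were disjoint from $[-\theta^-,\theta^-]$. Hence $\hat\nu(|u|\ge\theta)\ge r^4-1$. Applying \eqref{half} to two half-lines gives $\nu(|u|\ge\theta)\ge r^4/2$. This proves \eqref{scale}.

\emph{Step 3: mean and variance of the small jumps.}
Let $g_l(u):=u^l\one_{\{|u|\le\theta\}}$ for $l=1,2$, so that $\nu g_2\le s^2$. Taking $f=r^{-5}g_2/\theta^2$ in \eqref{sample} gives
\[
|\hat\nu g_2-\nu g_2|\le r^{-5}\hat\nu g_2+\theta^2/r.
\]
By \eqref{scale}, it follows that $\hat\nu g_2\le2s^2$ and $|\hat\nu g_2-\nu g_2|=O(r^{-5}s^2)$. Next take $f=g_1/(j\theta)$ with $j=\lceil r^3s/\theta\rceil$. This function is in $\FF$ by \eqref{scale}, and we get
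\[
|\hat\nu g_1-\nu g_1|\le\frac{2s^2}{j\theta}+r^{-6}j\theta\le4r^{-3}s.
\]
By \eqref{split}, at most $2D$ accepted draws in $[-\theta,\theta]$ occupy nodes that have not been removed. The diameters of the removed labels add up to at most $2\theta$ on each of the first $D$ levels, and they vanish on the other levels. Hence
\[
|\nu_{\rm rem}g_1-\hat\nu g_1|\le4\theta D/L,\qquad|\nu_{\rm rem}g_2-\hat\nu g_2|\le6\theta^2D/L.
\]

For $i\in R$ let $\alpha_i$ be independent variables distributed as $g_1(\xi_i)$, and put $Y:=\sum_R\alpha_i$. Let $a_i$ and $v_i$ be the mean and variance added at the retirement of $i$. Put $d_i:=\EE[\xi_i;\,\theta_i<|\xi_i|\le\theta]$. Then
\[
\EE Y=\sum_Ra_i+\nu g_1,\qquad \Var Y=\sum_Rv_i+\nu g_2-\sum_R(2a_i+d_i)d_i.
\]
By Cauchy--Schwarz, $a_i^2\le\EE\alpha_i^2$ and $d_i^2\le r^{-8}\EE\alpha_i^2$. So the last sum has absolute value at most $3r^{-4}s^2$. On the other hand, $v$ is rounded at most $2n$ times, so
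\[
b'=\sum_Ra_i+\nu_{\rm rem}g_1,\qquad\Big|v-\sum_Rv_i-\nu_{\rm rem}g_2\Big|\le2\theta^2.
\]
Together with \eqref{scale}, these estimates give
\begin{equation}\label{moments}
|\EE Y-b'|=O(r^{-3}s),\qquad|\Var Y-v|=O(r^{-4}s^2).
\end{equation}

\emph{Step 4: conclusion.}
For $i\in R$, let $\gamma_i$ have the law of $\xi_i$ given $|\xi_i|\le\theta$. Put $\chi_i:=\one_{\{\beta_i=0\}}$, and let $\chi'_i$ be a copy of $\chi_i$. Take all the $\beta_i,\gamma_i,\chi'_i$ independent. We may then realize $\xi_i=\beta_i+\chi_i\gamma_i$ and $\alpha_i=\chi'_i\gamma_i$. In this realization $Y$ is independent of the $\beta_i$, and
\[
\EE\Big(\sum_R(\chi_i-\chi'_i)\gamma_i\Big)^2=2\sum_Rq_i\,\EE\alpha_i^2\le2r^{-8}s^2.
\]
So $S$ is within $\sqrt2\,r^{-4}s$ of $\sum_{i\notin R}\xi_i+\sum_R\beta_i+Y$ in $d_W$. By Lemma \ref{lem-classic}(b), \eqref{scale} and \eqref{moments},
\[
d_W\big(Y,\mathcal N(b',v)\big)\le2\theta+|\EE Y-b'|+|\Var Y-v|^{1/2}=O(r^{-2}s).
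\]
Thus $S$ and $S'$ can be coupled with $\EE|S-S'|=O(r^{-2}s)$. For every $z$, Lemma \ref{lem-classic}(a) and Markov's inequality give
\[
|P(S\le z)-P(S'\le z)|\le P(|S-z|\le s/r)+P(|S-S'|>s/r)=O(1/r).\qedhere
\]
\end{proof}

\medskip\noindent{\bf The enlarged model.}
We now run the automaton alongside the process. This gives a finite, fully observed model
\begin{equation}\label{newmodel}
\{\tilde E,\ (\tilde A(w):w\in\tilde E),\ \tilde p\}.
\end{equation}
A state $w=(x,k,\kappa,l)$ consists of a state of \eqref{model}, the epoch, a configuration, and the number $l\le K$ of elementary steps made. The initial state $w_0$ has $x=x_0$, $k=l=0$ and the initial configuration. There are three kinds of states.
\begin{itemize}
\item If $\kappa$ is not at rest, there is one dummy action, and the automaton makes its next elementary step.
\item If $\kappa$ is at rest, and $x\in B_k\cup C$ or $k=N$, then $w$ is terminal.
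\item Otherwise $\tilde A(w)=A(x)$. Under the action $a$ the process moves to $y$ with probability $p(y|x,a)$, the epoch becomes $k+1$, and the automaton starts reading $(x,a,y)$.
\end{itemize}
An outcome $o$ of a step has a probability $\tilde p(o|w,a)$, a successor $w_o$, and a \emph{nominal duration} $b_o$, which is the amount added to $b$. Nominal durations may be negative.

The value of a policy in \eqref{newmodel} is
\[
\tilde G(\pi):=\EE^\pi[\one_C(x)H_\kappa(T-b)],
\]
where $x$, $\kappa$ and $b$ are taken at the terminal state. Let $\tilde G^*$ be its supremum over all history-dependent randomized policies.

\begin{thm}\label{thm-eq}
Under Assumption \ref{as}, every policy $\pi$ of \eqref{newmodel} is a clock-free policy of \eqref{model}, and $|G(\pi)-\tilde G(\pi)|\le(c+1)/r$. Moreover, $|G^*_{cf}-\tilde G^*|\le(c+1)/r$.
\end{thm}

\begin{proof}
The draws can be generated privately, and the automaton never sees a real sojourn time. So $\pi$ is clock-free and \eqref{conv} applies. The martingale $M$ has mean $1/r$, so $M\le1$ at the terminal state with probability at least $1-1/r$. On this event apply Proposition \ref{pro-acc}.

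Conversely, a clock-free policy of \eqref{model} is a policy of \eqref{newmodel} that ignores the automaton. Taking suprema gives the last claim.
\end{proof}

\section{Analysis of the model (\ref{newmodel})}\label{s4}

\subsection{A value-type algorithm}

The nominal remaining time $t=T-b$ may take exponentially many values. However, the value is nondecreasing in $t$, so we can round values instead of times, as in \cite{HKLOS}. We then remove the random draws by the method of pessimistic estimators \cite{Raghavan}.

\begin{lem}\label{lem-round}
The convolution of a list of finitely supported rational laws can be approximated within $\gamma$ in $d_K$, by a finitely supported rational law, in time polynomial in the input length and $1/\gamma$. For each $\kappa$ at rest, such a law $\bar H_\kappa$ with $d_K(\bar H_\kappa,H_\kappa)\le1/r$ can be computed in time polynomial in $n$ and $r$.
\end{lem}

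\begin{proof}
Suppose there are $j$ laws. Convolve them one at a time, and after each convolution round the distribution function down to multiples of $1/m$, where $m=\lceil j/\gamma\rceil$. Each rounding leaves at most $m$ atoms and costs at most $1/m$.

For $H_\kappa$, first replace the normal factor by a finite rational law within $1/(2r)$. Approximate quantiles of the standard normal law, multiplied by an approximation of $\sqrt v$ of small relative error, give such a law. Then apply the first part with $\gamma=1/(2r)$.
\end{proof}

\begin{alg}\label{alg}
The input is the model \eqref{model} and $\epsilon\in(0,1)$.

(1) Put $r:=\lceil(2c+5)/\epsilon\rceil$, and list the states of \eqref{newmodel} that are reachable from $w_0$.

(2) For each terminal state $w=(x,k,\kappa,l)$, put $W(w,t):=\one_C(x)\bar H_\kappa(t)$.

(3) For the other states, in decreasing order of $l$, compute the function
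\begin{equation}\label{iter}
W(w,t):=\frac1{rK}\Big\lfloor rK\max_{a\in\tilde A(w)}\sum_o\tilde p(o|w,a)\,W(w_o,t-b_o)\Big\rfloor,\qquad t\in\mathbb R.
\end{equation}

(4) Return the number $W(w_0,T)$ and the following policy $\pi^*$. It maintains $w$, $t=T-b$ and the numbers $M_f$. At a decision epoch it takes an action attaining the maximum in \eqref{iter}. When the automaton needs a draw from $\mu_e$, it supplies a point of the support of $\mu_e$ that maximizes the next value of $W(w,t)-M$. Ties are broken in a fixed order.
\end{alg}

\begin{thm}\label{thm-main}
Under Assumption \ref{as}, Algorithm \ref{alg} is deterministic and runs in time $n^{O(\epsilon^{-12})}$. The policy $\pi^*$ is deterministic and clock-free, its decisions can be computed within the same time bound, and
\[
G(\pi^*)\ge G^*_{cf}-\epsilon,\qquad|W(w_0,T)-G^*_{cf}|\le\epsilon.
\]
\end{thm}

\begin{proof}
By induction, each $W(w,\cdot)$ is a nondecreasing right-continuous step function with values in $[0,1]$. At a nonterminal state it has at most $rK$ jumps. It is found by sorting the shifted jump points of the successors and evaluating \eqref{iter} at these points.

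A jump point is an atom of some $\bar H_\kappa$ plus at most $K$ nominal durations. So its length is polynomial in $n$ and $r$. The same holds for $M$, since each $M_f$ is a product of at most $nL$ rational factors \eqref{factor}. The time bounds now follow from Lemma \ref{lem-size}. The policy $\pi^*$ is a function of the observed transitions alone, so it is deterministic and clock-free.

With $H_\kappa$ in place of $\bar H_\kappa$ and without rounding, \eqref{iter} is the backward induction for $\tilde G^*$. The terminal error is at most $1/r$, and each of at most $K$ roundings costs at most $1/(rK)$. By Theorem \ref{thm-eq},
\begin{equation}\label{low}
W(w_0,T)\ge\tilde G^*-2/r\ge G^*_{cf}-(c+3)/r.
\end{equation}

Now follow $\Phi:=W(w,t)-M$ under $\pi^*$. At a decision epoch $M$ does not change, and the conditional mean of $W$ does not decrease, because \eqref{iter} rounds down. At an internal step of the automaton, the average of the next value of $\Phi$ under $\tilde p$ is at least $\Phi$. Since $\pi^*$ selects the best outcome, $\Phi$ does not decrease there. Hence its terminal value satisfies $\EE\Phi\ge W(w_0,T)-1/r$.

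At the terminal state we have
\[
\one_C(Z_\zeta)\,(F_{e_1}*\cdots*F_{e_\zeta})(T)\ge\Phi-(c+1)/r.
\]
If $M\le1$, this follows from Proposition \ref{pro-acc} and Lemma \ref{lem-round}. If $M>1$, it holds because $\Phi<0$. By \eqref{conv},
\begin{equation}\label{up}
G^*_{cf}\ge G(\pi^*)\ge W(w_0,T)-(c+2)/r.
\end{equation}
Both assertions follow from \eqref{low}, \eqref{up} and the choice of $r$.
\end{proof}

No smoothness or moment condition was used, so the result extends to other laws.

\begin{cor}\label{cor}
Keep Assumption \ref{as}, except that $T$ is rational and the $F_e$ are arbitrary laws on $[0,\infty)$. Suppose that finitely supported rational laws on $[0,\infty)$ within $\gamma$ of the $F_e$ in $d_K$ can be computed in time polynomial in $n$ and $1/\gamma$. Then, for each fixed $\epsilon$, an $\epsilon$-optimal clock-free policy can be computed in polynomial time.
\end{cor}

\begin{proof}
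Take $\gamma=\epsilon/(4n)$. By \eqref{conv}, replacing the laws changes the value of every clock-free policy by at most $\epsilon/4$. Rescale time to make all atoms and $T$ integers, and apply Theorem \ref{thm-main} with $\epsilon/2$.
\end{proof}

\begin{rem}\label{rem-N}
The corollary covers uniform and exponential laws with rational parameters, which are those of the example in \cite{LG}.

The model of \cite{LG} has no bound on the number of epochs. Suppose, as in \cite[Proposition 2.1]{LG}, that under every state and action the sojourn time exceeds $\delta>0$ with probability at least $\epsilon_0>0$. Then $\EE e^{-\sigma_N/\delta}\le e^{-\epsilon_0N/2}$, so $P(\sigma_N\le T)\le e^{T/\delta-\epsilon_0N/2}$. Stopping after $N=\lceil2(T/\delta+\ln(1/\epsilon))/\epsilon_0\rceil$ epochs therefore changes every value by at most $\epsilon$. For fixed $\epsilon$, the running time is then polynomial in the size of the model and this $N$.
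\end{rem}

\subsection{Limits of approximation}

With a clock, the rounding \eqref{iter} can be applied directly to \eqref{model}, and it takes time polynomial in $n$ and $1/\epsilon$. We show that clock-free policies are harder to optimize, and that Markov policies are harder still.

\begin{thm}\label{thm-eth}
Assume the exponential time hypothesis. For no computable function $f$ can $G^*_{cf}$ be approximated within $\epsilon$ in time $f(\epsilon)n^{o(\epsilon^{-1/4})}$. This holds even for deterministic transitions and empty obstacle sets.
\end{thm}

\begin{proof}
In Grid Tiling, each cell $x$ of a $k\times k$ grid has a nonempty set $S_x\subset\{1,\dots,m\}^2$. One must choose $a_x\in S_x$ so that vertical neighbours agree in the first coordinate and horizontal neighbours agree in the second. Under the hypothesis this cannot be decided in time $f(k)m^{o(k)}$ for any computable $f$, see \cite[Theorem 14.28]{Cygan}.

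Let the process visit the cells in a fixed order and then the target, with $A(x)=S_x$. Number the ordered pairs of neighbours by $j=1,\dots,J$, and put $h_j:=3^jk^2m$. Write $a_x[j]$ for the coordinate of $a_x$ on which the pair $j$ must agree.

The sojourn time at $x$ is $h_J+m+\xi_x$. For each pair $j$ that contains $x$, the cell $x$ \emph{selects} $j$ with probability $1/(16k^2)$. These events are mutually exclusive, and there are at most eight of them. We set
\[
\xi_x:=\begin{cases}h_j+a_x[j]&\text{if $x$ selects $j$ and is its first cell},\\
-h_j-a_x[j]&\text{if $x$ selects $j$ and is its second cell},\\
0&\text{if $x$ selects nothing}.\end{cases}
\]
With $T=k^2(h_J+m)$, the deadline is met exactly when $\sum_x\xi_x\le0$.

Let $\eta_j\in\{-1,0,1\}$ be the coefficient of $h_j$ in this sum. The remaining terms add up to at most $k^2m$ in absolute value. If $\eta\ne0$, then $|\sum_j\eta_jh_j|\ge3k^2m$, so success does not depend on the actions. If $\eta=0$, the sum equals the total of $a_x[j]-a_y[j]$ over the pairs $j=(x,y)$ selected by both of their cells.

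Put $g_k:=P(\sum_j\eta_j3^j\le0)$, which can be computed from $k$ alone. A valid tiling has value $g_k$. Any other choice has a pair $j=(x,y)$ with $a_x[j]>a_y[j]$. It misses the deadline when $x$ and $y$ select $j$ and the other cells select nothing. This event is contained in $\{\eta=0\}$ and has probability at least
\[
(16k^2)^{-2}\big(1-1/(2k^2)\big)^{k^2}\ge1/(512k^4).
\]
So such a choice has value at most $g_k-1/(512k^4)$. Every clock-free policy is a mixture of choices, and $n$ is polynomial in $k$ and $m$. Approximating $G^*_{cf}$ within $\epsilon=1/(1100k^4)$ therefore decides Grid Tiling.
\end{proof}

\begin{thm}\label{thm-markov}
For every fixed $\epsilon<1/4$ it is NP-hard to find a Markov policy $\pi$ with $G(\pi)\ge G^*_m-\epsilon$. This holds even for $N=3$ and empty obstacle sets.
\end{thm}

\begin{proof}
An instance of Label Cover is a bipartite graph with a map $\phi_{xy}$ of $\{1,\dots,m\}$ into itself on each edge. A labelling $a$ satisfies the edge $(x,y)$ if $\phi_{xy}(a_x)=a_y$. For each $\delta>0$ there is an $m$ for which it is NP-hard to tell whether all edges can be satisfied or at most a fraction $\delta$ can, see \cite{ALMSS,Raz}.

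The process first moves, in one time unit, to the left end $x$ of a uniformly random edge. Under the action $a\in\{1,\dots,m\}$ it moves to a uniformly random neighbour $y$, in time $2m\pm\phi_{xy}(a)$. Under the action $a'$ at $y$ it reaches the target in time $2m\pm a'$. The signs are fair and $T=4m+1$.

A deterministic Markov policy is a labelling. By \eqref{gadget}, its value is $\frac12$ plus a quarter of the fraction of satisfied edges. A randomized Markov policy is a mixture of labellings, and its value can be computed exactly in polynomial time. So $G^*_m=3/4$ in the first case and $G^*_m\le1/2+\delta/4$ in the second. Choose $\delta<1-4\epsilon$.
\end{proof}

\section{Flight planning examples}\label{s5}

We end with three special cases of the results of Section \ref{s4}.

\begin{exm}[A route filed in advance]
A plane moves along the edges of a directed graph for at most $N$ legs, and the listed set $B_k$ of waypoints is closed at the $k$th stop. The legs have independent durations with finitely supported rational laws.

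The transitions are deterministic, so the policy $\pi^*$ of Theorem \ref{thm-main} is a single route. It is found in time $n^{O(\epsilon^{-12})}$, and its probability of arriving safely by time $T$ is within $\epsilon$ of the best possible. Without obstacles we may take $N$ to be the number of vertices and delete the cycles of the route, which can only increase this probability. This solves the most reliable path problem of \cite{Frank} to additive accuracy $\epsilon$ with the exact deadline.
\end{exm}

\begin{exm}[Loading under a chance constraint]\label{ex-knap}
There are $q$ items with given positive profits and independent nonnegative weights, whose laws are finitely supported and rational. Let $\mathrm{OPT}$ be the largest profit of a set whose weight exceeds $T$ with probability at most $\alpha$. For each fixed $\epsilon$, one can find in polynomial time a set of profit at least $(1-\epsilon)\mathrm{OPT}$ whose weight exceeds $T$ with probability at most $\alpha+\epsilon$.

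To see this, guess the largest profit $\rho$ in an optimal set and discard the items of larger profit. Round the other profits down to multiples of $\epsilon\rho/q$, which costs at most $\epsilon\,\mathrm{OPT}$. Guess also the rounded profit $g$ of the optimal set. There are polynomially many guesses.

For each guess, consider the items in order and keep the rounded profit collected so far in the state. Taking an item lasts for its weight, and skipping it takes no time. The target consists of the final states with rounded profit at least $g$. Apply Theorem \ref{thm-main} with $\epsilon/3$, and estimate the overflow probability of the resulting set within $\epsilon/3$ by Lemma \ref{lem-round}.

Among the empty set and the sets whose estimate is at most $\alpha+2\epsilon/3$, return the most profitable. All of these have overflow probability at most $\alpha+\epsilon$. We may assume $\alpha+\epsilon<1$, since otherwise every set is allowed. For the correct guess the policy then has value at least $1-\alpha-\epsilon/3>0$. So its set has rounded profit at least $g$ and passes the test.
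\end{exm}

\begin{exm}[Exponential sojourn times]
Consider a finite continuous-time Markov decision process with rational data and exit rates at most $\lambda$, in which an action is chosen on entering a state. Remark \ref{rem-N} applies with $\delta=1/\lambda$ and $\epsilon_0=1/e$.

By Corollary \ref{cor}, for each fixed $\epsilon$ an $\epsilon$-optimal time-abstract policy for time-bounded reachability can be computed in time polynomial in the size of the model and $\lambda T$. The degree of the polynomial does not depend on the number of different exit rates.
\end{exm}

\begin{thebibliography}{99}\small
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998).
\bibitem{BHKH} C. Baier, H. Hermanns, J.-P. Katoen and B. Haverkort, Efficient computation of time-bounded reachability probabilities in uniform continuous-time Markov decision processes, Theoret. Comput. Sci. 345 (2005).
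\bibitem{BY} O. Ben-Eliezer and E. Yogev, The adversarial robustness of sampling, PODS 2020.
\bibitem{BGK} A. Bhalgat, A. Goel and S. Khanna, Improved approximation results for stochastic knapsack problems, SODA 2011.
\bibitem{BFKKK} T. Br\'azdil, V. Forejt, J. Kr\v{c}\'al, J. K\v{r}et\'insk\'y and A. Ku\v{c}era, Continuous-time stochastic games with time-bounded reachability, Inform. and Comput. 224 (2013).
\bibitem{Cygan} M. Cygan et al., Parameterized Algorithms, Springer, 2015.
\bibitem{DDDMS} C. Daskalakis, A. De, I. Diakonikolas, A. Moitra and R. Servedio, A polynomial-time approximation scheme for fault-tolerant distributed storage, SODA 2014.
\bibitem{De} A. De, Boolean function analysis meets stochastic optimization: an approximation scheme for stochastic knapsack, SODA 2018.
\bibitem{DKW} A. De, S. Khanna and N. White, Stochastic knapsack without relaxing the capacity, FOCS 2025.
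\bibitem{Esseen} C.-G. Esseen, On the concentration function of a sum of independent random variables, Z. Wahrsch. Verw. Gebiete 9 (1968).
\bibitem{FRSZ} J. Fearnley, M. Rabe, S. Schewe and L. Zhang, Efficient approximation of optimal control for continuous-time Markov games, arXiv:1011.0397.
\bibitem{Frank} H. Frank, Shortest paths in probabilistic graphs, Oper. Res. 17 (1969).
\bibitem{Goldstein} L. Goldstein, Bounds on the constant in the mean central limit theorem, Ann. Probab. 38 (2010).
\bibitem{GSW} M. Gupta, M. Singhal and H. Wu, Optimal quantile estimation: beyond the comparison model, FOCS 2024.
\bibitem{HKLOS} N. Halman, D. Klabjan, C.-L. Li, J. Orlin and D. Simchi-Levi, Fully polynomial time approximation schemes for stochastic dynamic programs, SIAM J. Discrete Math. 28 (2014).
\bibitem{LeCam} L. Le Cam, On the distribution of sums of independent random variables, in: Bernoulli, Bayes, Laplace, Springer, 1965.
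\bibitem{LD} J. Li and A. Deshpande, Maximizing expected utility for stochastic combinatorial optimization problems, FOCS 2011.
\bibitem{LY} J. Li and W. Yuan, Stochastic combinatorial optimization via Poisson approximation, STOC 2013.
\bibitem{LG} Y. Li and X. Guo, Reach-avoid semi-Markov decision processes with time-varying obstacles, arXiv:2505.02479.
\bibitem{NKBM} E. Nikolova, J. Kelner, M. Brand and M. Mitzenmacher, Stochastic shortest paths via quasi-convex maximization, ESA 2006.
\bibitem{RS} M. Rabe and S. Schewe, Optimal time-abstract schedulers for CTMDPs and Markov games, EPTCS 28 (2010).
\bibitem{Raghavan} P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs, J. Comput. System Sci. 37 (1988).
\bibitem{Raz} R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998).
\bibitem{SBAS} N. Shrivastava, C. Buragohain, D. Agrawal and S. Suri, Medians and beyond: new aggregation techniques for sensor networks, SenSys 2004.
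\bibitem{SL} S. Summers and J. Lygeros, Verification of discrete time stochastic hybrid systems: a stochastic reach-avoid decision problem, Automatica 46 (2010).
\end{thebibliography}

\end{document}
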